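# Picard Iteration for Diffusion Models without Global Smoothness: A Near-Linear Barrier and a Way Around It

Claude

*Autonomous unpublished manuscript*

## Abstract

Picard iteration runs a diffusion sampler in polylogarithmically many parallel rounds when the score is globally Lipschitz. We ask whether it is enough for the score to be Lipschitz where the data lives, as it is for sequential samplers. For the probability flow ODE, it is not. We construct a distribution in dimension $d$ that agrees with a Gaussian up to superpolynomially small errors in law, in score and in the Jacobian of the score. With its *exact* score, Picard iteration needs $\Omega(d/\log^2 d)$ rounds on a single block of constant length, and no choice of block length restores polylogarithmic depth. We then show that the trajectory itself can be computed much faster. If the iterates receive fresh forward noise of decreasing variance, $\widetilde O(\sqrt d)$ rounds recover the whole trajectory of the ODE sampler, for every distribution with second moment $O(d)$.

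## 1 Introduction

Diffusion samplers evaluate a score function many times in sequence. Picard iteration instead guesses a stretch of the trajectory, evaluates the score along the guess in parallel, and updates the guess [2]. Chen, Ren, Ying and Rotskoff [1] proved that $\mathrm{poly}\log d$ such rounds suffice, and related or sharper bounds appear in [3, 4]. All of these results assume that the score used by the sampler is Lipschitz on the whole space.

Sequential theory has largely removed this assumption. With exact scores, $\widetilde O(d)$ steps suffice without smoothness [5, 6], and faster rates need a Jacobian bound only with high probability under the noisy data [7, 8]. Picard iterates, however, need not resemble noisy data, a point raised empirically in [9]. This leads to our question:

> *If the score is exact, and is smooth on all but a negligible part of the data, does Picard iteration still converge quickly?*

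Existing lower bounds do not answer it. Xun and Price [10] show that $\widetilde\Omega(\sqrt d)$ queries are necessary, but their queries may be issued in parallel. Kou and Wang [11] show that $\widetilde\Omega(d^{1/3})$ rounds are necessary for near-isotropic mixtures, and $\Omega(d)$ for exponentially ill-conditioned boxes. These bounds cover all algorithms, but they hide information in the error of an approximate score. In the other direction, algorithms based on rejection sampling draw from general distributions in $\widetilde O(\sqrt d)$ rounds [12], and even with $\widetilde O(\sqrt d)$ queries [13, 14]. They produce a sample with the right law, but not the ODE trajectory from a given starting point.

| Work | Algorithm | Score | Rounds |
|---|---|---|---|
| [1, 3, 4] | Picard | globally Lipschitz | $\mathrm{poly}\log d$ |
| [11] | any | approximate, near-isotropic data | $\widetilde\Omega(d^{1/3})$ |
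| [12–14] | rejection-based, law only | exact or very accurate | $\widetilde O(\sqrt d)$ |
| **Theorem 3.1** | **Picard, ODE, constant block length** | **exact, nearly Gaussian data** | $\Omega(d/\log^2d)$ |
| **Theorem 3.3** | **re-noised Picard, whole ODE trajectory** | **exact, no smoothness** | $\widetilde O(\sqrt d)$ |

*Table 1: Dependence of the number of parallel rounds on the dimension.*

### 1.1 Contributions

- We prove that Picard iteration for the probability flow ODE can lose essentially all of its speedup on nearly Gaussian data. Every block length from $d^{-1/2}\mathrm{poly}\log d$ up to a constant is affected. To our knowledge, this is the first polynomial lower bound for this method with exact scores.
- We give a variant that computes the same trajectory in $\widetilde O(\sqrt d)$ rounds with no smoothness assumption.

Random codebooks near their decoding threshold were used for diffusion lower bounds in [10], and codebooks of small total mass in [13, 14]. Here they serve a different purpose: nothing is hidden from the sampler, and one codeword attracts its iterates.

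## 2 Preliminaries

### 2.1 Diffusion Models

Let $X\sim p_0$, and let $G$ be an independent standard Gaussian vector. The forward process has marginals $p_t=\mathrm{Law}(e^{-t/2}X+\sqrt{1-e^{-t}}\,G)$ and scores $s_t=\nabla\log p_t$. The probability flow ODE moves toward smaller $t$ with velocity $\frac12(y+s_t(y))$.

Take a grid $t_0>\dots>t_M$ with steps $\Delta_i=t_i-t_{i+1}$. The exponential integrator used in [1] is
$$y_{i+1}=y_i+\theta_i\big(y_i+s_{t_i}(y_i)\big),\qquad \theta_i=e^{\Delta_i/2}-1. \tag{2.1}$$

### 2.2 Parallel Sampling

The time horizon is cut into blocks. Within a block with grid $t_0>\dots>t_M$ and input $y_0$, Picard iteration starts from $y^{(0)}_i=y_0$ for all $i$. It then sets $y_0^{(k+1)}=y_0$ and
$$y^{(k+1)}_{i+1}=y^{(k+1)}_i+\theta_i\Big(\lambda y^{(k+1)}_i+(1-\lambda)y_i^{(k)}+s_{t_i}\big(y^{(k)}_i\big)\Big). \tag{2.2}$$
The choice $\lambda=1$ is the predictor of PIADM-ODE in [1]. The choice $\lambda=0$ evaluates the entire drift at the previous iterate, as in [2]. We allow any $\lambda\in[0,1]$. After $M$ iterations, (2.2) agrees exactly with (2.1).

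### 2.3 Approximate Time Complexity

Following [1], we count rounds of score evaluations, where all evaluations in a round run in parallel. One iteration of (2.2) is one round, so $N$ blocks of depth $K$ cost $NK$ rounds. Arithmetic is exact.

A quantity is *negligible* if it is at most $\exp(-c\log^2d)$ for a constant $c>0$.

## 3 Main Results

### 3.1 Plain Picard Iteration

#### 3.1.1 Assumptions

**Assumption 3.1 (Block).** The grid lies in $[0,1]$ and has $M\le d^{10}$ steps. Its largest step $\Delta$ is at most $d^{-1/2}$. Its length $h=t_0-t_M$ satisfies
$$20\,d^{-1/2}\log^3d\le h\le h_0,$$
where $h_0>0$ is a small absolute constant.

#### 3.1.2 Theoretical Guarantees

**Theorem 3.1 (Lower bound for Picard iteration).** *Let $d$ be large. Fix $\lambda\in[0,1]$ and a block satisfying Assumption 3.1. There is a Gaussian mixture $p_0$ on $\mathbb R^{d+1}$, with component covariances between $I/4$ and $I$, that has the following properties.*

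*(a) The data is nearly Gaussian. For some $\mu$ with $|\mu|\le2\sqrt d$, the following quantities are negligible, uniformly in $t\ge0$:*
$$\mathrm{TV}\big(p_0,\mathcal N(\mu,I)\big),\quad \|\mathrm{Cov}(p_0)-I\|,\quad \mathbb E_{p_t}\big|s_t(y)+y-e^{-t/2}\mu\big|^2,\quad \mathbb E_{p_t}\|\nabla s_t(y)+I\|^2 .$$

*(b) Picard iteration fails. Run (2.2) with the exact score from $y_0\sim p_{t_0}$. There is a set $\mathcal A$, with $p_{t_M}(\mathcal A^c)$ negligible, such that with probability at least $0.9$ we have $y_M^{(K)}\notin\mathcal A$ for every*
$$1\le K\le \frac{h}{4\,(\Delta+20\,d^{-1}\log^2 d)} .$$
*On the same event, $\mathrm{dist}(y^{(K)}_M,\mathcal A)\ge h\sqrt d/40$ for every $K\geq2$ in this range.*

**Remark 3.2.**

- For $h=h_0$ and $\Delta\le1/d$, the total variation error stays above $0.9-o(1)$ for $\Omega(d/\log^2d)$ iterations. From the second iteration on, the Wasserstein error is also $\Omega(\sqrt d)$. For uniform steps $1/d$, the bound is tight up to the factor $\log^2d$.
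- Suppose that a horizon of length at least one is cut into $N$ blocks of common length $h\le h_0$ and common depth $K$, with grids as above. If every block is to be accurate on such data, then either $N\gtrsim\sqrt d/\log^3d$ or $NK\gtrsim\min\{1/\Delta,\ d/\log^2d\}$.
- The Gaussian score in (a) is a $1$-Lipschitz estimate of $s_t$ with negligible error. With that estimate, (2.2) converges geometrically, as (B.3) below shows. Removing a negligible score error can therefore raise the depth from $O(\log d)$ to $\widetilde\Omega(d)$. This is consistent with [1], because the exact score has no dimension-free global Lipschitz bound.

#### 3.1.3 Proof Sketch

The full proof is in Appendix B. We cover the sphere by caps around random codewords, so that a typical starting point has a closest codeword $u_1$. To each codeword we attach two kinds of rare Gaussian components.

*Guide* components follow the true trajectory through the block. At every time, those attached to $u_1$ have log-odds about $-\log^2d$ against the main Gaussian, so the true trajectory ignores them. The gradient of these log-odds has norm of order $\sqrt d$. A displacement of order $\log^2d/\sqrt d$ toward $u_1$ therefore makes them dominant, and the score then pushes toward $u_1$ with strength of order $\sqrt d$. We call such a point *captured*.

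If one iterate is captured from some time onward, the next iterate acquires the required displacement only $O(\Delta+\log^2d/d)$ later. Each iteration thus repairs only a very short part of the trajectory.

*Trigger* components start this process. They become dominant briefly along the constant initial guess. Their push involves exponentially many codewords, and the main technical step is to show that it selects $u_1$.

### 3.2 Re-noised Picard Iteration

#### 3.2.1 Algorithm

We now use one grid for the whole horizon. Put $\sigma_i=\sqrt{e^{t_i}-1}$, and choose the grid so that $\sigma_{i+1}=e^{-\epsilon}\sigma_i$. The denoiser $D(\sigma,x)=\mathbb E[X\mid X+\sigma G=x]$ is obtained from one score evaluation by Tweedie's formula. In the variables $z_i=y_i/\sqrt{1-e^{-t_i}}$, the sampler (2.1) reads $z_{i+1}=z_i+F_i^0(z_i)$, where
$$F_i^r(z)=(q_i-1)z+\frac{b_i}{\sigma_i}D\big(\sigma_i\sqrt{1+r^2},\,\sigma_iz\big),\qquad b_i=\frac{e^\epsilon-e^{-\epsilon}}{1+e^{-\Delta_i/2}},\qquad q_i=e^\epsilon-b_i. \tag{3.1}$$

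A *sweep from $j$ with radius $r$* acts on a guess $(w_0,\dots,w_M)$ in one round. It draws fresh standard Gaussians $\zeta_i$ and computes $f_i=F_i^r(w_i+r\zeta_i)$ for all $j\le i<M$. It then replaces $w_i$ by $w_j+\sum_{j\le l<i}f_l$ for every $i>j$. A *plain sweep* has $j=0$ and $r=0$. The added noise enters only through the queries.

> **Algorithm 1: Re-noised Picard iteration**
>
> **Input:** starting point $z_0$, number of phases $P$, tolerance $\kappa$, and radii $r_k=2^{n-k}\rho$ for $0\le k\le n$.
>
> Set $w_i=z_0$ for all $i$. Repeat $P$ times:
>
> 1. Perform five plain sweeps.
> 2. Find the largest $j\le M$ with $\sum_{i<j}|w_{i+1}-w_i-F_i^0(w_i)|\le\rho/16$.
> 3. Set $w_i=w_j$ for $i>j$. For $k=1,\dots,n$, sweep from $j$ with radius $r_k$.
>
> Perform $\lceil\log_2(1/\kappa)\rceil$ plain sweeps.
>
> **Output:** $\widehat y_i=\sqrt{1-e^{-t_i}}\,w_i$ for $0\le i\le M$.

#### 3.2.2 Assumptions

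**Assumption 3.2 (Data and grid).** The data lies in $\mathbb R^d$ and satisfies $\mathbb E|X|^2\le5d$. For $\delta,\eta\in(0,1/2)$, the grid has $t_0=1+\log(d/\delta^2)$ and $t_M=\eta$. With $S=\log(\sigma_0/\sigma_M)=M\epsilon$, the number of steps satisfies $M\ge20dS^2/\delta$.

The distributions in Theorem 3.1 satisfy this moment bound.

#### 3.2.3 Theoretical Guarantees

**Theorem 3.3 (Guarantee for re-noised Picard iteration).** *Under Assumption 3.2, let $(y_i)$ solve (2.1) with the exact score from $y_0\sim\mathcal N(0,I)$. Then $\mathrm{TV}(\mathrm{Law}(y_M),p_\eta)=O(\delta)$.*

*Let $\kappa\in(0,1)$. Run Algorithm 1 from the same starting point with*
$$\rho=d^{-3/2},\qquad n=\lceil\log_2(d^2/\sqrt\eta)\rceil,\qquad P=\lceil CnS\sqrt{d/\delta}\rceil,$$
*where $C$ is a large absolute constant. With probability $1-O(\delta)$, we have $\max_i|\widehat y_i-y_i|\le\kappa$. The algorithm uses $O(dM)$ space and*
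$$O\Big(\sqrt{d/\delta}\,\log^3\frac d{\delta\eta}+\log\frac1\kappa\Big)$$
*rounds, independently of $M$.*

#### 3.2.4 Proof Sketch

The full proof is in Appendix C. Suppose that a guess is within $r$ of the true state. After adding noise of scale $r$, its law is comparable to that of the true state with the same noise added. The query is then on-distribution, whatever the direction of the error.

Since the denoiser is a martingale in the noise level, the response has error $\widetilde O(r\sqrt d)$ on average over time. Each sweep therefore halves the error on a typical window of length $1/\widetilde O(\sqrt d)$. Meanwhile, the plain sweeps keep refining the earlier trajectory, so that its errors are not amplified later.

Two ingredients have close precedents. Wang and Zhang [14] add noise to queries, and adjust the noise level, to keep them on-distribution. Both [13] and [14] bound their step counts by the time integral of the Frobenius norm of the posterior covariance, which also controls our bound.

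## 4 Discussion and Conclusion

For Picard iteration on the probability flow ODE, a global Lipschitz bound cannot be replaced by one that holds with high probability or in mean square. Components of negligible mass can make the iteration almost sequential. Re-noising the queries gives a speedup for every distribution with second moment $O(d)$.

The lower bound concerns (2.2) with its constant initialization. It does not cover the SDE, corrector steps, sliding windows or Anderson acceleration. The SDE is an interesting remaining case, since its noise should quickly carry the trajectory away from any one codeword. The upper bound assumes exact scores, although Proposition C.1 applies to any network. We do not prove that its exponent $1/2$ is optimal.

## Appendix A. Mathematical Background

### A.1 Notations

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Implied constants are absolute, and in particular do not depend on $h_0$. In Appendices A and B, we first choose $h_0$ small and then take $d$ large.

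For $0<c<1$, let $\beta_c=c/(1-c^2)$. Let $m_c(u,x)$ be the density of $\mathcal N(cu,(1-c^2)I_d)$ relative to $\mathcal N(0,I_d)$ at $x$. Then
$$\log m_c(u,x)=-\tfrac d2\log(1-c^2)+\beta_c\Big(u\cdot x-\tfrac c2(|x|^2+|u|^2)\Big),\qquad \nabla_x\log m_c=\beta_c(u-cx). \tag{A.1}$$
Suppose that $|c-\frac12|\le0.01$, $|u|\le\sqrt d+1$ and $|x|\le2\sqrt d$. On this region, $\log m_c$ is $2\sqrt d$-Lipschitz in $x$, $O(\sqrt d)$-Lipschitz in $u$, and $O(d)$-Lipschitz in $c$.

### A.2 Helper Lemma

Let $u$ be uniform on the sphere of radius $\sqrt d$. Its *overlap* $\chi$ with a fixed $z\ne0$ is defined by
$$u\cdot z/|z|=\sqrt d/2+\chi/\sqrt d .$$
Let $\varrho$ be the density of $\chi$, and put $J=\lceil1/\varrho(0)\rceil$.

**Lemma A.1.** *Let $|c-\frac12|\le0.01$.*

*(a) If $|x|\le2\sqrt d$, then $\mathbb E\,m_c(u,x)=O(\sqrt d)$.*

*(b) We have $J\varrho(\chi)\to e^{-2\chi/3}$ uniformly on compact sets, and $J\varrho(\chi)\lesssim e^{-2\chi/3-\chi^2/(3d)}$ everywhere.*

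*(c) If $|z|=\sqrt d+O(1)$, $\chi=O(1)$ and $\upsilon=|c-\frac12|\sqrt d$, then*
$$-\tfrac54\upsilon^2-O(\log d)\le\log\frac{m_c(u,z)}J\le-\upsilon^2+O(\log d).$$

*Proof.* (a) Formula (A.1) is symmetric in $u$ and $x$, so the expectation is one when $u$ is standard Gaussian. Such a vector has norm in $[\sqrt d,\sqrt d+d^{-1/2}]$ with probability $\gtrsim d^{-1/2}$. On this shell, projection onto the sphere changes $m_c$ by a bounded factor.

(b) We have
$$\varrho(\chi)=\Theta(d^{-1/2})\big(1-(\tfrac12+\tfrac\chi d)^2\big)^{(d-3)/2},$$
with a prefactor independent of $\chi$. Its logarithm has derivative $-\frac23+\frac2d$ at zero. Its second derivative is at most $-(d-3)/d^2$ everywhere, and is $O(1/d)$ on compact sets. Both claims follow, since $|\chi|\le 3d/2$.

(c) Substitution in (A.1) gives $\log m_c(u,z)=d\,f(c)+O(\upsilon+1)$, where
$$f(c)=-\tfrac12\log(1-c^2)+\beta_c(\tfrac12-c),\qquad f'(c)=(\tfrac12-c)\frac{1+c^2}{(1-c^2)^2}.$$
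The last fraction lies in $[2.1,2.4]$, so $d\,(f(\frac12)-f(c))\in[1.05\upsilon^2,1.2\upsilon^2]$. Finally, $\log J=d\,f(\frac12)+O(\log d)$. ∎

## Appendix B. Details of the Lower Bound

### B.1 The Distribution

Put $L=\log^2d$ and $R=\log^3d$. Write points as $(\xi,x)\in\mathbb R\times\mathbb R^d$. Let $\tau=t_0-t$ be the time elapsed in the block, and let $\omega=e^{\tau/2}$.

Draw independent codewords $u_1,\dots,u_J$ uniformly from the sphere of radius $\sqrt d$. Define $p_{t_0-\tau}$ as the mixture of the following three laws, with weights proportional to $1,e^{-L},e^{-L}$. In the last two, the index $j$ is uniform.

- **Reference:** $\varphi_\tau=\mathcal N(\omega\sqrt d,1)\otimes\mathcal N(0,I)$.
- **Guides:** $\mathcal N(\omega\sqrt d,1)\otimes\mathcal N(cu_j,(1-c^2)I)$, where $c=\frac12e^{(\tau-\tau')/2}$ and $\tau'$ is uniform on $[0,h_0]$.
- **Triggers:** $\mathcal N(\omega(\sqrt d-R),1)\otimes\mathcal N(cu_j,(1-c^2)I)$, where $c=\omega/2$.

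Running the forward process for time $t$ multiplies both $\omega$ and $c$ by $e^{-t/2}$. These laws are therefore the forward marginals of the mixture at $\tau=t_0$, which we take as $p_0$. There $1-c^2\ge1-e/4>1/4$, and the reference mean $\mu$ has norm at most $2\sqrt d$.

The ratio $p_{t_0-\tau}/\varphi_\tau$ is proportional to $1+\sum_j(H_j+T_j)$, where
$$H_j=\frac{e^{-L}}J\,\mathbb E_{\tau'}\,m_c(u_j,x),\qquad T_j=\frac{e^{-L}}J\,m_{\omega/2}(u_j,x)\,e^{\Gamma},\qquad \Gamma=-\omega R(\xi-\omega\sqrt d)-\frac{\omega^2R^2}2 .$$
The posterior weight of codeword $j$ is
$$\pi_j=\frac{H_j+T_j}{1+\sum_l(H_l+T_l)}.$$
Write the score as $\nabla\log\varphi_\tau+(\psi,\Psi)$. For $\tau\in[0,h_0]$, we have
$$|\psi|\le2R,\qquad \Psi=\sum_j\pi_j\,\big\langle\beta_c(u_j-cx)\big\rangle_j, \tag{B.1}$$
where $\langle\cdot\rangle_j$ averages over the posterior of $c$ given $j$. Every such $c$ equals $\frac12+O(h_0)$.

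**Proof of Theorem 3.1(a).** The rare components have total mass at most $2e^{-L}$ and second moments $O(d)$. This gives the first two claims.

Let $f$ be the log-density of a component relative to $\varphi_\tau$, so that $f=0$ for the reference. The score correction is the posterior mean of $\nabla f$. Its Jacobian is the posterior mean of $\nabla^2f$ plus the posterior covariance of $\nabla f$. Under each rare component, $\|\nabla^2f\|=O(1)$ and $\mathbb E|\nabla f|^4=O(d^2)$. Jensen's inequality bounds the last two quantities in (a) by $O(d^2e^{-L})$. This holds for every codebook. ∎

### B.2 A Good Event

At a negligible cost in probability, we may take $y_0=(\sqrt d+g,z)$ with $(g,z)$ standard Gaussian and independent of the codebook. Order the codewords so that their overlaps with $z$ satisfy $\chi_1\ge\chi_2\ge\cdots$.

**Lemma B.1.** *There is an absolute constant $\gamma\in(0,\frac12)$ such that the following hold together with probability at least $0.95$.*

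1. *We have $g=O(1)$ and $|z|=\sqrt d+O(1)$.*
2. *We have $\chi_1=O(1)$ and $\chi_1-\chi_2\ge\gamma$.*
3. *With $\beta=2|z|/(3\sqrt d)$,*
$$\sum_je^{-\beta(\chi_1-\chi_j)+|\chi_j|/\sqrt d}=O(\sqrt d),\qquad \sum_je^{-1.2(\chi_1-\chi_j)}=O(1).$$
4. *At every grid time, $\sum_{j\ge2}H_j(x)\le d^{14}e^{-L}$ for all $x\in\mathrm{span}(z,u_1)$ with $|x|\le2\sqrt d$.*

*Proof.* We choose the constants so that each of the first three items adds at most $0.01$ to the failure probability. Item 1 is Gaussian concentration.

For item 2, use Lemma A.1(b). For a large constant $C_0$, it is unlikely that some overlap exceeds $C_0$, and unlikely that none lies in $[-C_0,C_0]$. The expected number of pairs in $[-C_0-1,C_0]$ at distance less than $\gamma$ is $O(\gamma)$.

For item 3, note that $\beta=\frac23+O(d^{-1/2})$ under item 1. Lemma A.1(b) gives
$$\mathbb E\sum_je^{\beta\chi_j+|\chi_j|/\sqrt d}=O(\sqrt d),\qquad \mathbb E\sum_{j:\chi_j\le C_0}e^{1.2\chi_j}=O(1).$$
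Apply Markov's inequality and $|\chi_1|\le C_0$.

For item 4, condition on $z$ and on one codeword $u$, before ordering. The disc in $\mathrm{span}(z,u)$ has a $d^{-1/2}$-net of size $O(d^2)$. At each net point and grid time, the sum of $H_j$ over the other codewords has mean $O(\sqrt d)e^{-L}$, by Lemma A.1(a). All these sums are therefore at most $d^{13}e^{-L}$, except with probability $O(d^{-1/2})$. The Lipschitz bound extends the estimate to the disc. Finally, take a union bound over the codewords $u$ with overlap at least $-C_0$, whose expected number is $O(1)$. ∎

From now on we work on this event. Restrict the average defining $H_1$ to $|\tau'-\tau|\le1/d$. Lemma A.1(c) then gives
$$\log H_1(z')\ge-L-O(\log d)\quad\text{for all }\tau\in[0,h_0], \tag{B.2}$$
whenever $z'$ is parallel to $z$ and $|z'-z|=O(1)$. The same lemma and item 4 show that $\sum_jH_j(z)$ is negligible at every grid time.

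### B.3 Errors within the Block

With the reference score, the solution of (2.1) is exactly $(\omega_i\sqrt d+g,z)$. Let $(\nu_i^{(k)},v_i^{(k)})$ be the difference between $y_i^{(k)}$ and this point. Subtracting the two recursions gives
$$\nu_i^{(k+1)}=\sum_{l<i}\alpha_{il}\big(\psi_l^{(k)}-\lambda\nu_l^{(k)}\big),\qquad v_i^{(k+1)}=\sum_{l<i}\alpha_{il}\big(\Psi_l^{(k)}-\lambda v_l^{(k)}\big). \tag{B.3}$$
Here $\psi_l^{(k)}$ and $\Psi_l^{(k)}$ are evaluated at $y_l^{(k)}$, and
$$\alpha_{il}=\theta_l\prod_{l<m<i}(1+\lambda\theta_m)\in[\Delta_l/2,\Delta_l].$$

Initially, $v^{(0)}=0$ and $|\nu_i^{(0)}|\le\tau_i\sqrt d$. Also, $|\Psi|\le2\sqrt d$ on the ball of radius $2\sqrt d$. Induction in (B.3) yields
$$|v_i^{(k)}|\le3h_0\sqrt d,\qquad |\nu_i^{(k)}|\le4R\tau_i+\tau_i^2\sqrt d\qquad(k\ge1). \tag{B.4}$$

The next lemma lets us control the triggers through the guides after the initial guess.

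**Lemma B.2.** *At every point of an iterate $k\ge1$,*
$$\sum_{j\ge2}T_j\le e^{-L}+e^{80R|v|}\sum_{j\ge2}H_j .$$

*Proof.* Put $\upsilon=(\omega-1)\sqrt d/2\ge\tau\sqrt d/4$. Since $\omega/2\ge\frac12$, (A.1) gives
$$\frac{m_{\omega/2}(u_j,z)}{m_{\omega/2}(u_1,z)}\le e^{-\beta(\chi_1-\chi_j)}. \tag{B.5}$$
Lemma A.1(c) and Lemma B.1(3) now imply
$$-\tfrac54\upsilon^2-O(\log d)\le\log\Big(\frac1J\sum_jm_{\omega/2}(u_j,z)\Big)\le-\upsilon^2+O(\log d). \tag{B.6}$$
By (B.4), we have $\Gamma\le-R^2/4+2R\tau^2\sqrt d$.

Suppose first that $\tau^2\sqrt d\ge40|v|$. Moving from $z$ to $z+v$ raises the logarithm in (B.6) by at most $\tau^2d/20$. Since $\upsilon^2\ge\tau^2d/16$, we obtain $\sum_jT_j\le e^{-L}$.

Otherwise, $\Gamma\le-R^2/4+80R|v|$. Restricting the average in $H_j$ to $\tau'\le1/d$ shows that $T_j\le O(d)e^\Gamma H_j\le e^{80R|v|}H_j$. ∎

Define a vector, its direction and a convex cone by
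$$b=\tfrac23\big(u_1-\tfrac z2\big),\qquad \hat b=b/|b|,\qquad \mathcal C=\big\{w:\ |w-(w\cdot\hat b)\hat b|\le0.01\,w\cdot\hat b\big\}.$$
Then $|b|=(1+o(1))\sqrt{d/3}$. Within distance $O(h_0\sqrt d)$ of $z$, all the gradients attached to $u_1$ satisfy
$$\beta_c(u_1-cx)=b+O(h_0\sqrt d). \tag{B.7}$$

Call a point of an iterate *clean* if $\sum_{j\ge2}\pi_j\le d^{-2}$, and *captured* if $\pi_1\ge1-d^{-2}$. For small $h_0$, equations (B.1), (B.4) and (B.7) give
$$\begin{aligned}
\text{clean}&\ \Longrightarrow\ \mathrm{dist}(\Psi-\lambda v,\mathcal C)\le|v|+d^{-1},\\
\text{captured}&\ \Longrightarrow\ \Psi-\lambda v\in\mathcal C\ \text{ and }\ (\Psi-\lambda v)\cdot\hat b\ge\sqrt d/2 .
\end{aligned} \tag{B.8}$$

### B.4 The First Iterate

Put $\tau_*=5R/\sqrt d$. Assumption 3.1 says that $\tau_*\le h/4$.

**Lemma B.3.** *Outside a further event of probability $o(1)$, the first iterate has the following properties.*

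- *Every point is clean.*
- *Every point with $\tau_i\ge\tau_*$ is captured and satisfies $H_1>1$.*
- *Every point that is not captured satisfies $|v_i^{(1)}|=O(R^2/\sqrt d)$.*

*Proof.* **Step 1: the triggers along the initial guess.** On this guess, $x=z$ and
$$\Gamma=2\omega R\upsilon-\omega^2R^2/2+O(R),$$
with $\upsilon$ as in Lemma B.2. If $\upsilon\ge3R$, then (B.6) gives $\sum_jT_j\le e^{-L}$. Thus all rare components together have negligible weight, except during an initial interval of length $O(R/\sqrt d)$.

If $\upsilon\in[R/2,R]$, then $\omega=1+o(1)$ and
$$2R\upsilon-\tfrac12R^2-\tfrac54\upsilon^2\ge\tfrac3{16}R^2.$$
Here the triggers have total weight $1-o(1)$. By (B.5) and Lemma B.1(3), we get $\pi_1\gtrsim d^{-1/2}$. These times precede $\tau_*$, and the grid steps starting at them have total length at least $R/\sqrt d$.

**Step 2: the displacement.** Let $u_j^\perp$ be the projection of $u_j$ orthogonal to $z$. By (B.1) and (B.3),
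$$z+v_i^{(1)}=z_i'+v_i^\perp,\qquad v_i^\perp=\sum_j\ell_{ij}u_j^\perp,$$
where $z_i'$ is parallel to $z$ and $\ell_{ij}\ge0$. Both $z_i'$ and $\ell_{ij}$ depend only on $g$, $z$ and the overlaps.

For every relevant $c$, we have $m_c(u_j,z)/m_c(u_1,z)\le e^{-0.6(\chi_1-\chi_j)}$. Hence
$$\ell_{ij}\le\ell_{i1}e^{-0.6(\chi_1-\chi_j)},\qquad \sum_j\ell_{ij}^2=O(\ell_{i1}^2). \tag{B.9}$$
Define $Q_i=\ell_{i1}d/2$. Step 1 gives
$$Q_i=O(R\sqrt d)\ \text{ for all } i,\qquad Q_i\gtrsim R\ \text{ if }\tau_i\ge\tau_*. \tag{B.10}$$

The component along $z$ of the $j$-th trigger gradient is $O(|\chi_j|/\sqrt d+\upsilon+1)$. Under the normalized trigger weights, $|\chi_j|/\sqrt d$ has mean $O(\log d)$. This follows from Jensen's inequality, (B.5) and Lemma B.1(3). The component of $\Psi$ along $z$ is therefore $O(R)$ during the initial interval and negligible afterwards. Thus
$$|z_i'-z|=O(R^2/\sqrt d). \tag{B.11}$$

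**Step 3: interactions between codewords.** Condition on $g$, $z$ and the overlaps, which determine items 1–3 of Lemma B.1. The vectors $u_j^\perp$ then have independent uniform directions in $z^\perp$. McDiarmid's inequality, (B.9) and a union bound over $i$ show that, with probability $1-o(1)$,
$$|v_i^\perp|\le\ell_{i1}\sqrt d\,\log d\quad\text{for all }i. \tag{B.12}$$

Call $j$ *exceptional at $i$* if
$$\Big|u_j^\perp\cdot\sum_{l\ne j}\ell_{il}u_l^\perp\Big|>\ell_{i1}d^{0.9}.$$
Given $u_j^\perp$, this sum is sub-Gaussian with variance proxy $O(\ell_{i1}^2d)$. Each $j$ is therefore exceptional with probability $e^{-\Omega(d^{0.8})}$.

The numbers $H_j(z_i')$ are fixed under our conditioning. By Markov's inequality and a union bound, the following hold for all $i$ with probability $1-o(1)$:

- index $1$ is not exceptional;
- exceptional indices carry at most a fraction $e^{-d^{0.7}}$ of $\sum_{j\ge2}H_j(z_i')$.

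We have $|u_1^\perp|^2=3d/4+O(1)$ and $|u_j^\perp|^2\le|u_1^\perp|^2+2(\chi_1-\chi_j)$. Using (B.9) and the gap $\gamma$, we obtain, for every non-exceptional $j\geq2$,
$$\tfrac23\,u_1\cdot v_i^\perp=(1+o(1))Q_i,\qquad \tfrac23\,u_j\cdot v_i^\perp\le\big(1-\tfrac\gamma2+o(1)\big)Q_i. \tag{B.13}$$

**Step 4: the weights at the first iterate.** By (A.1),
$$\log\frac{m_c(u_j,z_i'+v_i^\perp)}{m_c(u_j,z_i')}=\beta_c\Big(u_j\cdot v_i^\perp-\tfrac c2|v_i^\perp|^2\Big).$$
Equations (B.10) and (B.12) give $|v_i^\perp|^2=o(Q_i)$ and $\sqrt d\,|v_i^\perp|=o(d^{0.7})$. The second estimate shows that the exceptional indices contribute at most $\sum_{j\ge2}H_j(z_i')$ at the displaced point.

For index $1$, restrict $\tau'$ as in (B.2) and use (B.13). For the other indices, use (B.13), Lemma B.1(4) and $\beta_c=\frac23+O(h_0)$, with $h_0$ small compared with $\gamma$. Lemma B.2 then adds the triggers, since $R|v_i^{(1)}|=o(Q_i+1)$. We obtain
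$$\log H_1\ge-L-O(\log d)+(1-o(1))Q_i,$$
$$\log\sum_{j\ge2}(H_j+T_j)\le-L+O(\log d)+(1-\tfrac\gamma4)Q_i .$$

If $Q_i\le L/2$, the last sum is negligible. If $Q_i>L/2$, its ratio to $H_1$ is negligible. Every point is therefore clean.

If $Q_i\ge5L$, then $H_1\ge e^{3L}$ and the point is captured. By (B.10), this includes every $\tau_i\ge\tau_*$. If $Q_i<5L$, then (B.11) and (B.12) give the stated bound on $|v_i^{(1)}|$. ∎

### B.5 Later Iterates

**Lemma B.4.** *Suppose that a point of an iterate $k\ge1$ has $v=w+w'$, where $w\in\mathcal C$ and $|w'|\le0.01L/\sqrt d$. Put $Q=\sqrt d\,w\cdot\hat b$. Then the point is clean and $\log H_1\ge Q/2-1.1L$. If $Q\ge5L$, the point is captured.*

*Proof.* Let $x^\circ=z+(w\cdot\hat b)\hat b$. This point lies in $\mathrm{span}(z,u_1)$, within distance $0.01(Q+L)/\sqrt d$ of $z+v$.

By (B.7), $\log H_1$ increases at rate at least $0.55\sqrt d$ along the segment from $z$ to $x^\circ$. Equation (B.2) and the $2\sqrt d$-Lipschitz bound give
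$$\log H_1(z+v)\ge-L-O(\log d)+0.55Q-0.02(Q+L)\ge Q/2-1.1L .$$

Next, apply Lemma B.1(4) at $x^\circ$, followed by the Lipschitz bound and Lemma B.2. Since $R|v|=o(Q+L)$, we get
$$\log\sum_{j\ge2}(H_j+T_j)\le-0.8L+0.03Q .$$
If $Q\le5L$, this sum is negligible. If $Q\ge5L$, then $H_1\ge e^{L}$, and the ratio of this sum to $H_1$ is at most $e^{-2L}$. ∎

### B.6 Overall Lower Bound

**Proof of Theorem 3.1(b).** For $k\ge1$, split each vector $\Psi_l^{(k)}-\lambda v_l^{(k)}$ into its nearest point in $\mathcal C$ and a remainder. By (B.3), this gives a decomposition $v_i^{(k+1)}=w+w'$ with $w\in\mathcal C$. We claim that $|w'|\le0.01L/\sqrt d$ always holds.

By (B.8), captured points have zero remainder. For $k=1$, Lemma B.3 gives $|w'|=O(\tau_*R^2/\sqrt d)=O(R^3/d)$. For $k\ge2$, the induction hypothesis lets us apply Lemma B.4. A point that is not captured is then clean and has $Q<5L$, so its remainder has norm at most $6L/\sqrt d$. Hence $|w'|\le6h_0L/\sqrt d$, which proves the claim.

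Now suppose that iterate $k$ is captured at every grid time $\tau_i\ge\tau^{(k)}$. By (B.3) and (B.8), iterate $k+1$ satisfies
$$Q\ge\frac d4\big(\tau_i-\tau^{(k)}-\Delta\big). \tag{B.14}$$
By Lemma B.4, it is captured whenever $\tau_i\ge\tau^{(k)}+\Delta+20L/d$. Starting from Lemma B.3, we may therefore take
$$\tau^{(k)}=\tau_*+(k-1)(\Delta+20L/d).$$

Let $K\ge2$ lie in the range of the theorem. Then $\tau^{(K-1)}+\Delta\le h/2$, so (B.14) gives $Q\ge hd/8$ at the end of the block. By Lemma B.4, $\log H_1\ge hd/20$ at $y_M^{(K)}$.

Define $\mathcal A=\{\sum_jH_j\le1\}$ at time $\tau=h$. Since $\int\sum_jH_j\,d\varphi_h=e^{-L}$, we have $p_{t_M}(\mathcal A^c)\le3e^{-L}$. For $K\geq2$, the Lipschitz bound on $\log H_1$ gives
$$\mathrm{dist}(y_M^{(K)},\mathcal A)\ge h\sqrt d/40.$$
For $K=1$, Lemma B.3 gives $y_M^{(1)}\notin\mathcal A$.

These conclusions hold with probability at least $0.95-o(1)$ over the codebook and the starting point. Hence some fixed codebook makes them hold with probability at least $0.9$ over the starting point. ∎

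## Appendix C. Details of Re-noised Picard Iteration

### C.1 Convergence along a Fixed Trajectory

Fix $z_0$, and hence the sequential trajectory $(z_i)$. Write $F_i=F_i^0$, and define
$$\Lambda_i(r)=\frac1r\Big(\mathbb E_\zeta\big|F_i^r(z_i+r\zeta)-F_i(z_i)\big|^2\Big)^{1/2},$$
$$a_i=\mathrm{Lip}\big(F_i|_{B(z_i,\rho)}\big)+\frac{|F_i(z_i)|}{r_0}+\sum_{k=1}^n\Lambda_i(r_k),\qquad A_i=\sum_{l<i}a_l,$$
where $B(z_i,\rho)$ is the closed ball.

**Proposition C.1.** *Let the maps $F_i^r$ be any measurable maps, and let $\rho\le1$. If $P\ge64A_M+4+8\log(1/\delta)$, then Algorithm 1 ends with $\max_i|w_i-z_i|\le\kappa$ with probability at least $1-\delta$.*

*Proof.* We use an exponentially weighted norm, as in the classical analysis of Picard iteration. For a level $\ell\ge0$, put
$$E_\ell(w)=\max_{i:A_i\le\ell}e^{2(\ell-A_i)}|w_i-z_i|.$$
Initially $E_0=0$, because $a_i=0$ implies $z_{i+1}=z_i$.

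*Plain sweeps.* Suppose that $E=E_\ell(w)\le\rho$, and let $m$ be the last index with $A_m\le\ell$. Let $w'$ be the result of a plain sweep. Use the local Lipschitz bounds and the inequality $2a_le^{2A_l}\le e^{2A_{l+1}}-e^{2A_l}$. For $i\le\min(m+1,M)$, they give
$$|w_i'-z_i|\le\tfrac12Ee^{2(A_i-\ell)},\qquad \sum_{l<i}|F_l(w_l)-F_l(w_l')|\le\tfrac34Ee^{2(A_i-\ell)}. \tag{C.1}$$
In particular, a plain sweep reduces $E_\ell$ by a factor of at least two. The sum in (C.1) is the quantity tested in step 2.

*One phase.* Suppose that a phase starts with $E_\ell\le\rho$. We show that it preserves this bound, and that it achieves $E_{\ell+1/16}\le\rho$ with conditional probability at least $\frac12$.

Let $m'$ be the last index with $A_{m'}\le\ell+\frac1{16}$. The fifth plain sweep starts with $E_\ell\le\rho/16$. Since $e^{1/8}<4/3$, (C.1) shows that step 2 selects $j\ge\min(m+1,m')$. Step 3 therefore leaves the indices $i\le m$ unchanged, and the phase ends with $E_\ell\le\rho/32$. To raise the level, it suffices to prove
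$$|w_i-z_i|\le\rho/2\qquad\text{for }m<i\le m'. \tag{C.2}$$

Assume that $m'>m$. By (C.1), the error at index $m+1$ is at most $\rho/16$. Also, $A_{m'}-A_{m+1}\le\frac1{16}$. While the errors remain below $\rho$, step $i$ multiplies the error by at most $1+a_i$ and adds its residual. The residuals before $j$ sum to at most $\rho/16$. By induction, the errors up to index $\min(j,m')$ are at most $e^{1/16}\rho/8\le3\rho/16$. This proves (C.2) if $j\ge m'$.

Otherwise, let $\mathcal E_k$ be the largest error on $[j,m']$ after $k$ sweeps in step 3. The constant initialization gives $\mathcal E_0\le3\rho/16+r_0/16\le r_1$.

Suppose that $\mathcal E_{k-1}\le r_k$. The density of $\mathcal N(w_i,r_k^2I)$ relative to $\mathcal N(z_i,r_k^2I)$ has second moment at most $e$. Cauchy–Schwarz gives
$$\mathbb E\big|F_i^{r_k}(w_i+r_k\zeta_i)-F_i(z_i)\big|\le\sqrt e\,r_k\Lambda_i(r_k).$$
By Markov's inequality, the sum of these errors over $j\le i<m'$ exceeds $r_k/4$ with probability at most $4\sqrt e\sum_{j\le i<m'}\Lambda_i(r_k)$. If it does not, then
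$$\mathcal E_k\le3\rho/16+r_k/4\le r_k/2.$$
The failure probabilities over all $k$ sum to at most $4\sqrt e/16<\frac12$. On the complementary event, $\mathcal E_n\le\rho/2$, which is (C.2).

*All phases.* The number of successful phases stochastically dominates $\mathrm{Bin}(P,\frac12)$. With probability at least $1-e^{-P/8}\geq1-\delta$, it is at least $P/4\ge16A_M+1$. The level then exceeds $A_M$, and the final plain sweeps reduce every error to at most $\kappa$. ∎

### C.2 Estimates for the Exact Denoiser

Since $\Delta_i\le2\epsilon$, the coefficients in (3.1) satisfy
$$b_i=\epsilon+O(\epsilon^2),\qquad 1\le q_i\le1+O(\epsilon^2).$$
Assumption 3.2 gives $S\geq1$ and $\epsilon\le\delta/(20dS)$.

For $Y_v=X+\sqrt v\,G$, define
$$\mathrm{mmse}(v)=\mathbb E|X-\mathbb E[X\mid Y_v]|^2,\qquad \Sigma_v=\mathrm{Cov}(G\mid Y_v),\qquad V(v)=\mathbb E\|\Sigma_v\|_F^2 .$$
Then $\mathrm{mmse}(v)\le dv$, and $\Sigma_v$ is the Jacobian of the denoiser. We use the posterior covariance identity from stochastic localization [15, 5]. In this notation, it states that $\mathrm{mmse}'(v)=V(v)$ for every $X$ with finite second moment.

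**Lemma C.2.** *For every $\vartheta\ge1$, we have $\epsilon\sum_{i<M}V(\vartheta\sigma_i^2)=O(dS)$.*

*Proof.* Put $v'=e^{-2\epsilon}v$ and $\alpha=e^{2\epsilon}-1\le1/(8d)$. Observing $Y_{v'}$ is equivalent to observing $Y_v$ together with an additional Gaussian observation of precision $\alpha/v$. Given $Y_v$, the best linear use of that observation shows that
$$\mathrm{mmse}(v)-\mathrm{mmse}(v')\ge v\alpha\,\mathbb E\,\mathrm{tr}\big[\Sigma_v^2(I+\alpha\Sigma_v)^{-1}\big]\ge v\epsilon\,\mathbb E\big[\|\Sigma_v\|_F^2\,\mathbf 1\{\mathrm{tr}\,\Sigma_v\le8d\}\big].$$
Since $\mathrm{tr}\,\Sigma_v\le\mathbb E[|G|^2\mid Y_v]$, the complementary event contributes at most $4\,\mathbb E(|G|^2-4d)_+^2=O(1)$ to $V(v)$. Hence
$$\epsilon V(v)\le\frac{\mathrm{mmse}(v)}v-\frac{\mathrm{mmse}(v')}{v'}+O(\epsilon d).$$
Sum over $v=\vartheta\sigma_i^2$, and telescope. ∎

Let $\nu_i$ be the law of $X/\sigma_i+G$. The next argument compares densities one step at a time, in the spirit of [6].

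**Lemma C.3.** *On an extended probability space, there is an event $\Omega$ of probability $1-O(\delta)$ such that $\mathbb P(\Omega,\ z_i\in\cdot)\le\nu_i$ for every $i$.*

*Proof.* Put $U=X/\sigma_i$. Let $\bar U$ and $\Sigma$ be its conditional mean and covariance given $U+G=z$. The step map is $\Phi(z)=q_iz+b_i\bar U$. Its Jacobian $q_iI+b_i\Sigma$ is symmetric and positive definite, so $\Phi$ is injective.

Since $q_i+b_i=e^\epsilon$, we have $\Phi(z)-e^\epsilon U=q_i(z-\bar U)-e^\epsilon(U-\bar U)$. Jensen's inequality gives
$$\begin{aligned}
\log\frac{\nu_{i+1}(\Phi(z))}{\nu_i(z)}&=\log\mathbb E\Big[e^{(|z-U|^2-|\Phi(z)-e^\epsilon U|^2)/2}\,\Big|\,z\Big]\\
&\ge-\frac{q_i^2-1}2|z-\bar U|^2-\frac{e^{2\epsilon}-1}2\,\mathrm{tr}\,\Sigma .
\end{aligned}$$
Also, $\log\det\nabla\Phi\ge b_i\,\mathrm{tr}\,\Sigma-\frac12b_i^2\|\Sigma\|_F^2$. The terms of order $\epsilon$ cancel, so
$$\log\frac{\nu_{i+1}(\Phi(z))\det\nabla\Phi(z)}{\nu_i(z)}\ge-O(\epsilon^2)\big(|z-\bar U|^2+\mathrm{tr}\,\Sigma+\|\Sigma\|_F^2\big).$$
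Under $\nu_i$, the first two terms in parentheses have total expectation $d$. Using $(1-x)_+\le(-\log x)_+$, we obtain
$$\mathrm{TV}(\Phi_\#\nu_i,\nu_{i+1})\lesssim\epsilon^2\big(d+V(\sigma_i^2)\big).$$
By Lemma C.2, these errors sum to $O(\epsilon dS)=O(\delta)$. The initial error is also $O(\delta)$, by Pinsker's inequality and the convexity bound $\mathrm{KL}(p_{t_0}\|\mathcal N(0,I))\lesssim de^{-t_0}$.

After step $i$, retain the trajectory with probability $\min\{1,d\nu_{i+1}/d\Phi_\#\nu_i\}$, evaluated at $z_{i+1}$. Do the same at initialization, with the initial law in the denominator. By induction, the retained law at each step is at most $\nu_i$, and each step loses at most its total variation error. Let $\Omega$ be the event that the trajectory is never discarded. ∎

### C.3 Overall Error Bound

**Proof of Theorem 3.3.** Lemma C.3 gives the total variation claim. It remains to bound $A_M$. Each $a_i$ is a function of $z_i$ alone, and we estimate its three terms in $L^2(\nu_i)$.

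*The Lipschitz term.* Moving from $z$ to $z+w$ tilts the posterior of $U$ by $e^{w\cdot U}$. Put $W=U-\bar U$, so that $\mathbb E[e^{w\cdot W}\mid z]\ge1$. For $|w|\le\rho$, the tilted covariance therefore has norm at most
$$\big\|\mathbb E[WW^\top e^{w\cdot W}\mid z]\big\|\le\|\Sigma\|+\rho\,\mathbb E\big[|W|^3e^{\rho|W|}\mid z\big].$$
Since $W=\mathbb E[G\mid z]-G$, Jensen's inequality bounds the last term by $O(\rho d^{3/2})=O(1)$ in $L^2$. The Lipschitz term thus has norm $O(\epsilon)\big(1+\sqrt{V(\sigma_i^2)}\big)$.

*The initialization term.* We have $\|F_i\|_{L^2(\nu_i)}\lesssim\epsilon\sqrt{d/\eta}\le\epsilon r_0$, so this term has norm $O(\epsilon)$.

*The re-noising terms.* Let $Y=X+\sigma_iG$ and $Y'=Y+r\sigma_i\zeta$. Then $\mathbb E[X\mid Y']$ is the conditional expectation of $\mathbb E[X\mid Y]$ given $Y'$. Orthogonality gives
$$\frac{\mathbb E\big|\mathbb E[X\mid Y']-\mathbb E[X\mid Y]\big|^2}{r^2\sigma_i^2}=\frac{\mathrm{mmse}((1+r^2)\sigma_i^2)-\mathrm{mmse}(\sigma_i^2)}{r^2\sigma_i^2}=\frac1{r^2}\int_1^{1+r^2}V(\vartheta\sigma_i^2)\,d\vartheta .$$
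The linear part of $F_i^r$ adds $O(\epsilon^2\sqrt d)$ to $\Lambda_i(r)$. By Cauchy–Schwarz and Lemma C.2, for every $r>0$,
$$\sum_i\|\Lambda_i(r)\|_{L^2(\nu_i)}\lesssim\sqrt{M\epsilon}\,\sqrt{dS}=S\sqrt d .$$
The sums of the other two terms satisfy the same bound.

Lemma C.3 and Minkowski's inequality now give $\|\mathbf 1_\Omega A_M\|_{L^2}\lesssim nS\sqrt d$. Hence $A_M\lesssim nS\sqrt{d/\delta}$ with probability $1-O(\delta)$. Proposition C.1 applies on this event, and $|\widehat y_i-y_i|\le|w_i-z_i|$.

The number of rounds is $P(n+6)+\lceil\log_2(1/\kappa)\rceil$. Since $n,S=O(\log\frac d{\delta\eta})$, this is the stated bound. ∎
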